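# Privacy by Translation: Why Does the Dataset Condensation Bound Hold?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dataset condensation replaces $n$ training samples by $m\ll n$ synthetic ones. Dong, Zhao and Lyu (2022) studied distribution matching with linear feature extractors and Gibbs-distributed model parameters. They showed that removing one sample changes the parameter distribution by $O(m/n)$ in Kullback–Leibler (KL) divergence. Their proof solves for the synthetic data under each initialization and then estimates normalizing integrals. We give a self-contained proof in two short paragraphs that does neither. It treats all initializations at once, gives an explicit constant, and bounds the privacy loss pointwise. We also show that the exact worst-case order is $(m/n)^2$, and that the bound fails for ReLU extractors.

## 1. Introduction

A trained model can reveal whether a given sample was in its training set (Shokri et al., 2017). Dong, Zhao and Lyu (2022), henceforth DZL, proposed training on condensed data as a defence. Their main theorem (DZL Proposition 4.10) bounds by $O(m/n)$ the KL divergence between the parameter distributions obtained with and without one sample.

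Their proof takes three appendices. The first computes the gradient of the condensation loss. The second derives formulas for the synthetic data under two initializations, splitting the space along the span of the training set. The third compares two Gibbs distributions and estimates their normalizing constants.

Two observations replace most of this work. First, the condensation loss sees the synthetic points only through their sum, so gradient descent can only translate them. Second, one probability density cannot exceed another everywhere, so their log-ratio is bounded by its oscillation. The oscillation does not involve the normalizing constants.

Our contributions are as follows.

- We prove the theorem of DZL with the explicit bound $4LBm/n$, where $B$ bounds the data and $L$ is the Lipschitz constant of the loss. The whole proof is Appendices A and B, and it invokes no outside result.
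- We remove their assumption on the span of the data, the zero-mean condition on the initial noise, and the requirement $m\ll n$.
- Separately from that proof, we find the sharp rate and show that the restriction to linear extractors cannot simply be dropped.

## 2. Background and Related Work

We recall the condensation method and the privacy arguments closest to ours.

### 2.1. Dataset Condensation

Let $\mathcal T=(x_1,\dots,x_n)$ be a dataset in $\mathbb R^d$. Distribution matching (DM; Zhao & Bilen, 2021) learns a synthetic dataset $\mathcal S=(s_1,\dots,s_m)$ by gradient descent on

$$
\mathcal L_{\mathcal T}(\mathcal S)=\mathbb E_\psi\Big\|\frac1n\sum_{j=1}^n\psi(x_j)-\frac1m\sum_{i=1}^m\psi(s_i)\Big\|^2, \tag{1}
$$

where $\psi$ is a random feature extractor. As in the analysis of DZL, we consider one class and no data augmentation.

For linear $\psi$, DZL Propositions 4.3 and 4.4 give formulas for the output. Carlini, Feldman and Nasr (2022) observed from these formulas that linear DM merely re-centres its initial points. We reverse the order: the translation property comes first, by symmetry, and the formulas are never needed.

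### 2.2. Membership Privacy

DZL model training as sampling from a Gibbs distribution, following Sablayrolles et al. (2019). Carlini et al. (2022) pointed out that this is the exponential mechanism of McSherry and Talwar (2007), so that the assumption is itself a source of differential privacy (DP).

**Bounded range.** Durfee and Rogers (2019, Lemma 4.3 and Corollary 4.2) showed that the privacy loss of the exponential mechanism has bounded oscillation, and that bounded oscillation implies DP. The last step of our proof is their argument, written out in full. The use of Hoeffding's lemma for our supplementary quadratic bound follows Cesar and Rogers (2020) and Rogers and Steinke (2021).

## 3. Problem Statement

Let $n\ge2$, and let $\mathcal T'$ be $\mathcal T$ with one sample $x$ removed. DM turns these datasets into $\mathcal S=(s_1,\dots,s_m)$ and $\mathcal S'=(s'_1,\dots,s'_m)$. Training on them gives parameter densities $p(\theta)=\mathbb P(\theta\mid\mathcal S)$ and $q(\theta)=\mathbb P(\theta\mid\mathcal S')$.

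**Adversary Goal.** The adversary observes $\theta$ and tries to decide whether $x$ was present.

**Privacy Measure.** The leakage is $D_{KL}(p\|q)=\mathbb E_p\ln(p/q)$.

## 4. Theoretical Analysis

**Overview.** Section 4.1 fixes the setting. Section 4.2 shows that removing $x$ translates the synthetic dataset. Section 4.3 deduces the privacy bound.

### 4.1. Assumptions & Notations

Datasets are finite lists, $\mu(\cdot)$ denotes the barycenter, and norms are Euclidean. As in DZL, the extractor is $\psi(x)=Wx$, where $W\in\mathbb R^{k\times d}$ has independent standard normal entries. Since $\mathbb E\|Wu\|^2=k\|u\|^2$, the loss (1) is

$$
\mathcal L_{\mathcal T}(\mathcal S)=\mathbb E\|W(\mu(\mathcal T)-\mu(\mathcal S))\|^2=k\|\mu(\mathcal T)-\mu(\mathcal S)\|^2. \tag{2}
$$

**Assumption 4.1 (Output of DM).** The datasets $\mathcal S$ and $\mathcal S'$ minimize $\mathcal L_{\mathcal T}$ and $\mathcal L_{\mathcal T'}$, respectively. Each is the last iterate or the limit of gradient descent on its loss, using exact gradients or sampled extractors. Both runs start from the same list of $m$ points.

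This is the setting of DZL, who state the common start in their Appendix C. Here the initial list is arbitrary. It covers both of their choices: Gaussian noise, and real samples other than $x$.

### 4.2. Analysis of Synthetic Data

**Proposition 4.2 (Removal is a translation).** *Under Assumption 4.1, for every $i$,*

$$
s_i-s'_i=\frac{x-\mu(\mathcal T')}{n}. \tag{3}
$$

See Appendix A for the proof.

*Remark 4.3 (Other linear extractors).* The privacy bounds below use only the inequality $\|s_i-s_i'\|\le\|x-\mu(\mathcal T')\|/n$. This holds for any law of $W$ with finite second moments, including a single fixed matrix.

Indeed, put $M=\mathbb E[W^\top W]$. As in Appendix A, $v=s_i-s_i'$ is independent of $i$. Almost surely $W$ vanishes on $\ker M$, so all gradients, and hence $v$, are orthogonal to $\ker M$. Minimality gives $Mv=M(\mu(\mathcal T)-\mu(\mathcal T'))$. Thus $v$ is the orthogonal projection of the right side of (3) onto $(\ker M)^\perp$.

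### 4.3. Privacy Bound for the Trained Model

The next two assumptions are DZL Assumptions 4.8 and 4.9.

**Assumption 4.4 (Gibbs parameters).** With respect to a fixed measure on the parameter space, $p$ and $q$ are probability densities satisfying

$$
p(\theta)\propto\exp\Big(-\sum_{i=1}^m l(\theta,s_i)\Big),\qquad q(\theta)\propto\exp\Big(-\sum_{i=1}^m l(\theta,s'_i)\Big),
$$

where the loss $l$ takes values in $[0,\infty)$.

**Assumption 4.5 (Bounded data, Lipschitz loss).** All real and synthetic samples lie in the closed ball of radius $B$ about the origin. On this ball, $l(\theta,\cdot)$ is $L$-Lipschitz for every $\theta$.

The synthetic samples here include those of $\mathcal S'$. DZL use the assumption in the same way when they apply the Lipschitz bound to the pairs $(s_i,s_i')$.

**Proposition 4.6 (Main theorem).** *Under Assumptions 4.1, 4.4 and 4.5, put $\Delta=2LBm/n$. Then $|\ln(p(\theta)/q(\theta))|\le2\Delta$ for every $\theta$. In particular,*

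$$
D_{KL}(p\|q)\le4LB\,\frac mn=O\Big(\frac{|\mathcal S|}{|\mathcal T|}\Big). \tag{4}
$$

This contains DZL Proposition 4.10. It is proved in Appendix B.

**Connection to DP.** Integrating the pointwise bound shows that the probabilities of any event under $p$ and $q$ agree within a factor $e^\epsilon$, where $\epsilon=4LBm/n$. This is the DP inequality for the pair $(\mathcal T,\mathcal T')$, with the order of $\epsilon$ that DZL suggest.

The remaining two statements describe the limits of the theorem. They play no part in its proof.

**Proposition 4.7 (Sharp rate).** *Under the same assumptions,*

$$
D_{KL}(p\|q)\le\frac{\Delta^2}{2}=2L^2B^2\frac{m^2}{n^2}.
$$

*For all $L,B>0$ and $1\le m<n$, some instance has $D_{KL}(p\|q)=\Delta\tanh\Delta-\ln\cosh\Delta$. This equals $\Delta^2/2+O(\Delta^4)$ as $\Delta\to0$.*

See Appendix C for the proof.

DZL also discuss non-linear extractors (their Remark 4.5 and Appendix D). That discussion concerns barycenters and states no KL bound. For the ReLU extractor they consider, the analogue of (4) is false.

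**Proposition 4.8 (Non-linear extractor).** *Let $\psi(x)=\max(0,Wx)$ coordinatewise, and let $m=L=B=1$. For every even $n$, there is an instance satisfying Assumptions 4.4 and 4.5 in which $\mathcal S$ and $\mathcal S'$ are the unique minimizers of their DM losses and $D_{KL}(p\|q)=\tanh(1/2)$.*

The instance is constructed in Appendix D.

## 5. Comparison with Earlier Proofs

The only written proof of the theorem that we know is that of DZL. A shorter one can be assembled from the remarks of Carlini et al. (2022), by keeping DZL's formulas for the output and then applying the exponential mechanism theorem. That route still depends on DZL Propositions 4.3 and 4.4. All three routes use the sensitivity of a mean and the Lipschitz bound. They differ as follows.

| Step | DZL | DZL with the exponential mechanism | This paper |
|---|---|---|---|
| Barycenters agree | Gradient calculation | As in DZL | Read off from (2) |
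| Effect of removing $x$ | Formulas for two initializations, with a splitting along $\operatorname{span}(\mathcal T)$ | As in DZL | All points receive the same update |
| Normalizing constants | Difference of integrals and a Taylor estimate | Ratio of integrals | Cancel |

The cancellation also avoids a flaw in the original argument. With $K_{\mathcal S}$ denoting the normalizing constant, DZL's expression for $\ln(p/q)$ has $K_{\mathcal S'}-K_{\mathcal S}$ where $\ln K_{\mathcal S'}-\ln K_{\mathcal S}$ is required. They then add the assumption that $K_{\mathcal S}$ changes little with $m$. No such assumption is needed.

## 6. Discussion and Conclusion

The $O(m/n)$ bound holds because removing a sample moves each of $m$ synthetic points by at most $2B/n$. The ingredients of our proof are elementary and known. The simplification lies in comparing the two runs of DM directly, without solving either.

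The theorem should not be read as a guarantee for practical condensation, for the reasons given by Carlini et al. (2022). It relies on exact Gibbs sampling and does not cover samples used for initialization. Nor does it protect a release of $\mathcal S$ itself, which reveals $\mu(\mathcal T)$ exactly.

## A. Proof of Proposition 4.2

The loss (2), whether exact or sampled, depends on the synthetic points only through their sum. It therefore has the same gradient with respect to each point, and every step moves all points by the same vector. Since the two runs have a common start, $s_i-s_i'$ is independent of $i$, a property that passes to limits. So $s_i-s_i'$ equals its average over $i$. By (2), a minimizer has the same barycenter as its target. Using $n\mu(\mathcal T)=(n-1)\mu(\mathcal T')+x$, we get

$$
s_i-s_i'=\mu(\mathcal S)-\mu(\mathcal S')=\mu(\mathcal T)-\mu(\mathcal T')=\frac{x-\mu(\mathcal T')}{n}.\qquad\blacksquare
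$$

## B. Proof of Proposition 4.6

Both $x$ and $\mu(\mathcal T')$ have norm at most $B$, so (3) gives $\|s_i-s_i'\|\le2B/n$. By Assumption 4.4, the function $r=\ln(p/q)$ differs by a constant from

$$
h(\theta)=\sum_{i=1}^m\big(l(\theta,s_i')-l(\theta,s_i)\big),\qquad\text{where}\quad |h(\theta)|\le m\cdot L\cdot\frac{2B}{n}=\Delta .
$$

Since $p$ and $q$ both integrate to $1$, there is a point $\theta_0$ with $r(\theta_0)\le0$. Hence, for every $\theta$,

$$
\boxed{\,r(\theta)\le r(\theta)-r(\theta_0)=h(\theta)-h(\theta_0)\le2\Delta.\,}
$$

Exchanging $p$ and $q$ gives $r\ge-2\Delta$. Averaging $r$ under $p$ gives (4). $\blacksquare$

## C. Proof of Proposition 4.7

**Upper bound.** Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb E e^{X-\mathbb EX}\le e^{c^2/8}$ whenever $X$ takes values in an interval of length $c$. Take $X=-r(\theta)$ with $\theta\sim p$. Since $r-h$ is constant and $|h|\le\Delta$, we may take $c=2\Delta$. Also $\mathbb Ee^X=\int q=1$ and $\mathbb EX=-D_{KL}(p\|q)$. Thus $e^{D_{KL}(p\|q)}\le e^{\Delta^2/2}$.

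**Matching instance.** Fix a unit vector $u$. Let $\mathcal T'$ consist of $n-1$ copies of $-Bu$, let $x=Bu$, and initialize with $m$ samples of $\mathcal T'$. One exact gradient step of size $m/(2k)$ reaches the minimizers

$$
s_i'=-Bu,\qquad s_i=(-B+2B/n)u.
$$

Take $\theta\in\{-1,1\}$ with counting measure. (For Lebesgue measure, use $[-1,1]$ and replace $\theta$ by its sign.) Put

$$
l(\theta,s)=L\,\big|2B-\theta\,(B+\langle u,s\rangle)\big|.
$$

This loss is nonnegative and $L$-Lipschitz, and on the ball the absolute value can be dropped. So $q$ is uniform and $p(\theta)=e^{\Delta\theta}/(2\cosh\Delta)$. Therefore

$$
D_{KL}(p\|q)=\Delta\,\mathbb E_p\theta-\ln\cosh\Delta=\Delta\tanh\Delta-\ln\cosh\Delta.\qquad\blacksquare
$$

## D. Proof of Proposition 4.8

**The minimizer.** Consider data $t_ju$ with $t_j\in\mathbb R$ and $u$ a unit vector. Let $a$ be the mean of the $|t_j|$, let $b$ be the mean of the $t_j$, and suppose $b\ne0$. Let $w\sim\mathcal N(0,I_d)$ and write $\max(0,t)=(t+|t|)/2$. Odd and even functions of $w$ are orthogonal, so the DM loss of a single point $s$ satisfies

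$$
\frac4k\,\mathcal L(s)=\|bu-s\|^2+\mathbb E\big(a|\langle w,u\rangle|-|\langle w,s\rangle|\big)^2\ \ge\ (|b|-\|s\|)^2+(a-\|s\|)^2 .
$$

Here we used the reverse triangle inequality in $\mathbb R^d$ and in $L^2$. The right side is smallest exactly when $\|s\|=(a+|b|)/2$. For $s\neq0$, equality holds exactly when $s$ is a positive multiple of $bu$. The unique minimizer is therefore

$$
s=\operatorname{sgn}(b)\,\frac{a+|b|}{2}\,u. \tag{5}
$$

Gradient descent can reach it from the common start $0$. Take step size $1/k$ and assign the ReLU derivative $1/2$ at zero. The first step leads to $bu/2$. At $tu$ with $t\ne0$, the gradient is $k\big(t-\tfrac12(b+a\operatorname{sgn}t)\big)u$, so the second step leads to (5).

**The instance.** Let $\mathcal T'$ consist of $n/2-1$ copies each of $u$ and $-u$, together with $-u/2$. Let $x=u$. Both $\mathcal T$ and $\mathcal T'$ have $a+|b|=1$, but $b>0$ for $\mathcal T$ and $b<0$ for $\mathcal T'$. By (5), $s_1=u/2$ and $s_1'=-u/2$.

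Take $\theta\in\{-1,1\}$ and $l(\theta,s)=|1-\theta\langle u,s\rangle|$. Then $p(\theta)\propto e^{\theta/2}$ and $q(\theta)\propto e^{-\theta/2}$, with equal normalizing constants. Hence $D_{KL}(p\|q)=\mathbb E_p\theta=\tanh(1/2)$. $\blacksquare$
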